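\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand\C{{\mathbb C}}
\newcommand\G{{\mathbb G}}
\newcommand\N{{\mathbb N}}
\newcommand\Z{{\mathbb Z}}
\renewcommand\O{{\mathcal O}}
\newcommand\eps{\varepsilon}
\newcommand\dist{\operatorname{dist}}
\newcommand\tr{\operatorname{tr}}
\newcommand\PP{{\sf P}}
\newcommand\WW{{\sf W}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{\bf Lower norms of all consecutive sections of a band matrix\\
at an amortized cost independent of the section length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\footnotesize {\sc Abstract.}
Pseudospectra of band-dominated operators on $\ell^2(\Z)$ can be enclosed by means of the smallest singular values of the sections formed by columns $k+1,\dots,k+n$ of a matrix of bandwidth $d\le n$. Lindner and Schmidt recycle Givens rotations to pass from the QR factorization at position $k$ to the one at $k+1$ in $\O(nd)$ operations, and then iterate at a cost of $\O(nd)$ per iteration. We remove the dependence on $n$. In exact arithmetic, and on average over at least $n$ consecutive positions, a QR factorization with permuted columns and shared storage costs $\O(d^2)$ per section. Comparing the smallest singular value with a common threshold costs $\O(d^{\omega-1})$ per section, where $\omega\in(2,3]$ is a feasible exponent of matrix multiplication. Our main result is that the smallest singular value of every single section can be computed, deterministically and with relative error at most $2^{-L}$, at an average cost of $\O((d^{\omega-1}+d\log^2L)L^2)$; here reading a binary exponent counts as one operation. No assumption on rank, condition numbers or spectral gaps is made.
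\end{quote}

\section{Introduction, Notations, and Main Results}\label{sec:intro}

{\bf Band operators and their sections.}
A bounded operator $B$ on $\ell^2(\Z)$ has {\sl bandwidth} at most $d\in\N$ if its matrix entries $b_{ij}$ vanish for $|i-j|>d$. Norm limits of such band operators are called {\sl band-dominated}. Fix $n\ge d$ and let $J_k:=\{k+1,\dots,k+n\}$. The restriction $B|_{\ell^2(J_k)}$ is given by the $(n+2d)\times n$ matrix
\[
B^k\ :=\ (b_{ij})_{k-d<i\le k+n+d,\ j\in J_k},
\]
which we call the {\sl section} of $B$ at position $k$.

\medskip
{\bf The lower norm and pseudospectra.}
We write $\nu(B):=\inf_{\|x\|=1}\|Bx\|$ for the {\sl lower norm}. Thus
\[
\nu_k\ :=\ \nu(B^k)
\]
is the smallest singular value of the section at $k$. The closed $\eps$-pseudospectrum of an operator $A$ is the set where
\[
f_A(\lambda)\ :=\ 1/\|(A-\lambda I)^{-1}\|\ =\ \min\big(\nu(A-\lambda I),\nu((A-\lambda I)^*)\big)
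\]
is at most $\eps$. On the spectrum, $f_A$ is zero.

\medskip
{\bf Approximating pseudospectra.}
Let $A$ have bandwidth at most $d$, and let $n=Nd$ with $N\in\N$. Every offset $c\in\{0,\dots,d-1\}$ gives a partition of $A$ into $d\times d$ blocks that makes it block-tridiagonal. Put
\begin{equation}\label{eq:fc}
f^c_A(\lambda)\ :=\ \inf_{k\in c+d\Z}\min\Big(\nu\big((A-\lambda I)|_{\ell^2(J_k)}\big),\ \nu\big((A-\lambda I)^*|_{\ell^2(J_k)}\big)\Big).
\end{equation}
The inclusions of Chandler-Wilde, Chonchaiya and Lindner \cite[(1.30), (1.31)]{CCL} imply
\begin{equation}\label{eq:CCL}
f_A(\lambda)\ \le\ f^c_A(\lambda)\ \le\ f_A(\lambda)+\delta_N,\qquad \delta_N:=4\|A\|\sin\frac{\pi}{2N+2}.
\end{equation}
Since $|f_A-f_{A'}|\le\|A-A'\|$, this also yields bounds for band-dominated operators. Lindner and Schmidt \cite{LS} sharpen the enclosure by using all offsets $c$. They are thereby led to the problem that we study: {\sl given a band matrix $B$, compute $\nu_k$ for $K$ consecutive positions $k$.} In their applications $K$ is of the order of $n$, and $n$ has to be large for $\delta_N$ to be small.

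\medskip
{\bf Existing results.}
A QR factorization of one section takes $\O(nd^2)$ operations. The main result of \cite{LS}, the QH-shift algorithm, obtains each further factorization in $\O(nd)$ operations, for a total of
\begin{equation}\label{eq:LS}
\O(nd^2+Knd).
\end{equation}
Each $\nu_k$ is then approximated by an inverse Lanczos method, at $\O(nd)$ operations per section and iteration. The localization principle behind \eqref{eq:CCL} is now available in much more general settings \cite{HMT,CLS,Wittig,BLW}. It is also known that a lower norm can be compared with a threshold by a test of positive definiteness \cite{Hansen,CCL}. Applied section by section, this again has a cost proportional to $n$ for each $k$. We are not aware of an improvement of \eqref{eq:LS} in the literature, nor of a method that computes all $\nu_k$ of a general band matrix to a given relative accuracy at a cost per section that is sublinear in $n$.

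\medskip
{\bf What is new here?}
We show that the cost per section need not depend on $n$ at all. We count arithmetic operations, square roots and comparisons, all performed exactly. In part (c) below, reading a binary exponent, that is, the map $b\mapsto2^{\lfloor\log_2b\rfloor}$, also counts as one operation.\footnote{It is used $\O(n+K)$ times. By repeated squaring, each use can be replaced by $\O(\log(2+|\log b|))$ ordinary operations.} Fix $\omega\in(2,3]$ such that $s\times s$ matrices can be multiplied in $\O(s^\omega)$ operations. Classical multiplication has $\omega=3$.

\begin{theorem}\label{thm:main}
Let $B$ have bandwidth at most $d$, let $n\ge d\ge1$ and $K\ge1$. Each of the following tasks can be carried out deterministically, for all $k=0,\dots,K-1$ together, at the stated total cost.
\begin{enumerate}
\item[\rm(a)] Compute factorizations $Q_kB^k\Pi_k=\binom{R_k}{0}$ in
\[
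\O\big((n+K)\,d^2\big)
\]
operations. Here $\Pi_k$ is a permutation, $Q_k$ is a product of Givens rotations and a permutation, and $R_k$ is upper triangular with at most $6d$ nonzero entries per row. The factorizations share their rotations and rows in storage; any one $R_k$ can be written out in $\O(nd)$ further operations.
\item[\rm(b)] Given $\eps\ge0$, decide for each $k$ whether $\nu_k\le\eps$, in
\[
\O\big((n+K)\,d^{\omega-1}\big)
\]
operations.
\item[\rm(c)] Given an integer $L\ge2$, compute numbers $s_k$ with $|s_k-\nu_k|\le2^{-L}\nu_k$ in
\[
\O\big((n+K)\,(d^{\omega-1}+d\log^2L)\,L^2\big)
\]
operations.
\end{enumerate}
The implied constants depend only on the matrix multiplication algorithm.
\end{theorem}

Part (a) replaces the term $Knd$ in \eqref{eq:LS} by $Kd^2$. A column permutation does not affect singular values, and some sharing is necessary, since writing out $K$ triangular factors already takes of the order of $Knd$ operations. But (a) alone does not speed up the subsequent iteration. Parts (b) and (c) do without it. For fixed $d$ and $L$ and for $K$ of the order of $n$, they reduce the cost of the whole problem from quadratic to linear in $n$. The error in (c) is relative. This matters because $\nu_k$ can be exponentially small in $n$, for example if $B$ has an exponentially decaying null vector.

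Parts (a) and (b) come from a suitable order of elimination, built from known devices. These are prefix and suffix products for sliding windows \cite{vanHerk,THS}, multifrontal elimination \cite{DuffReid}, and recursive halving with Schur complements as in \cite{DKPRS}. Part (c) needs more, since every section asks for its own thresholds, so that eliminations at one threshold cannot simply be shared. We share approximations of Schur complements as {\sl functions} of the threshold. Approximating such functions is the idea of substructuring methods; see \cite{BL} and, for Chebyshev interpolation in that context, \cite{HMO}. Expanding $1/(t-z)$ on dyadic intervals comes from the fast multipole method \cite{DGR}. The new point is the control of the errors. We measure them so that elimination does not increase them at all, and we arrange that a value is interpolated only $\O(L)$ times, however many eliminations it passes through.

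Theorem \ref{thm:main}, like \eqref{eq:LS}, is an operation count. We do not analyse rounding errors, and parts (b) and (c) work with $B^*B$. The constants in (c) are large and have not been optimized.

\medskip
{\bf Contents of the paper.}
Section \ref{sec:red} constructs the order of elimination. Section \ref{sec:alg} describes the algorithms and proves Theorem \ref{thm:main}. Section \ref{sec:app} applies them to the two classes of operators considered in \cite{LS}.

\section{From overlapping sections to elimination steps}\label{sec:red}

Put $w:=2d$. Columns of $B$ whose indices differ by more than $w$ have disjoint supports.

A {\sl piece} is a pair $(C,F)$ of disjoint finite subsets of $\Z$, where the {\sl core} $C$ is a discrete interval or empty. One should think of $C$ as the columns that have been eliminated and of $F$ as neighbouring columns that are still needed. A piece with empty core is {\sl trivial}. For three pieces $(C_1,F_1)$, $(C_2,F_2)$, $(C,F)$ we always write
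\[
C_0:=C_1\cup C_2,\qquad E:=C\setminus C_0,\qquad U:=E\cup F.
\]
They form a {\sl merge}, with {\sl inputs} $(C_i,F_i)$, {\sl output} $(C,F)$ and {\sl front} $U$, if
\begin{equation}\label{eq:merge}
C_0\subsetneq C,\qquad \dist(C_1,C_2)>w,\qquad \dist(U\setminus F_i,\,C_i)>w\quad(i=1,2).
\end{equation}
The distance to the empty set is $\infty$. An input that is not mentioned is $(\emptyset,\emptyset)$. A {\sl schedule} is a finite list of merges in which every nontrivial input is the output of a specified earlier merge.

\begin{proposition}\label{prop:schedule}
There is a schedule of $\O(n+K)$ merges, using positive indices of size $\O(n+K)$, whose outputs include $(J_k,\emptyset)$ for $k=0,\dots,K-1$, and for which
\begin{equation}\label{eq:total}
\sum_{\rm merges}|U|^\gamma\ =\ \O\big((n+K)\,d^{\gamma-1}\big),\qquad 2\le\gamma\le3.
\end{equation}
Every merge has $|U|\le6d$ and $|F_i|\le2|U|$, and it has $|U|\ge d$ if both inputs are trivial.
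\end{proposition}

The proof occupies the rest of this section. Since $w\le2n$, we may round $K$ up to a multiple of $w$. Put $m:=\lfloor n/w\rfloor$.

\subsection{Step $(i)$: From blocks to long cores}\label{ssec:blocks}
This step is skipped if $m\le1$. Let $Z_j:=\{jw+1,\dots,(j+1)w\}$ and
\[
\PP(i,j)\ :=\ (Z_{i+1}\cup\dots\cup Z_{j-1},\ Z_i\cup Z_j),\qquad i<j.
\]
The piece $\PP(i,i+1)$ is trivial. For $i<t<j$ there is a merge
\begin{equation}\label{eq:blockmerge}
\PP(i,t),\ \PP(t,j)\ \longrightarrow\ \PP(i,j)
\end{equation}
with $E=Z_t$, $|U|=3w$ and $|F_1|=|F_2|=2w$. Indeed, \eqref{eq:merge} holds because indices on different sides of $Z_t$ differ by more than $w$.

We need $\PP(a,a+m)$ for $0\le a<K/w$. Exactly one $t\in\{a+1,\dots,a+m-1\}$ is a multiple of $m-1$. As $a$ varies, at most $(K/w+m)/(m-1)$ such numbers $t$ occur. For each of them we form the two chains
\[
\PP(t-1,t),\ \PP(t-2,t),\dots,\PP(t-m+1,t)\quad\text{and}\quad
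\PP(t,t+1),\ \PP(t,t+2),\dots,\PP(t,t+m-1)
\]
by $2(m-2)$ merges \eqref{eq:blockmerge}. Every $\PP(a,a+m)$ is then obtained by one more merge from $\PP(a,t)$ and $\PP(t,a+m)$. Altogether there are at most $3K/w+2m=\O((n+K)/d)$ merges, each with $|U|=6d$. Their contribution to \eqref{eq:total} is as claimed.

\subsection{Step $(ii)$: From long cores to single sections}
For $0\le l-k<d$ let
\[
\WW(k,l)\ :=\ \big(J_k\cap J_l,\ (J_k\cup J_l)\setminus(J_k\cap J_l)\big).
\]
The core $\{l+1,\dots,k+n\}$ is nonempty because $n\ge d$, and the second set has $2(l-k)$ elements. Note that $\WW(k,k)=(J_k,\emptyset)$.

Divide $\{0,\dots,K-1\}$ into ranges $\{k,\dots,l\}$ of $d$ positions each. Such a range lies in $\{aw,\dots,aw+w-1\}$ for some $0\le a<K/w$.

If $m\ge2$, we obtain $\WW(k,l)$ from the single input $\PP(a,a+m)$. The core $C_1=\{(a+1)w+1,\dots,(a+m)w\}$ of this input is contained in $J_k\cap J_l$ and misses $l+1$. All indices outside $C_1$ within distance $w$ of it lie in $F_1$. So \eqref{eq:merge} holds, and $|U|=n+d-1-(m-1)w$ lies between $w=|F_1|/2$ and $3w$.

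If $m\le1$, we obtain $\WW(k,l)$ from trivial inputs. Then $|U|=n+d-1$ lies between $d$ and $3w$.

Now halve the range repeatedly, as evenly as possible, down to single positions. If $\{k',\dots,l'\}$ is one half of $\{k,\dots,l\}$, we obtain $\WW(k',l')$ from the single input $\WW(k,l)$. The core grows strictly and $U\subset F_1$, so \eqref{eq:merge} holds. Moreover,
\[
|F_1|/2\ =\ l-k\ \le\ |U|\ =\ (l-k)+(l'-k')\ \le\ 2(l-k).
\]
After $i$ halvings we have $l-k<d/2^i$. Hence each of the $K/d$ initial ranges contributes fewer than $2d$ merges, and at most
\[
(6d)^\gamma+\sum_{i\ge0}2^{i+1}(2d/2^i)^\gamma\ =\ \O(d^\gamma)
\]
to the sum \eqref{eq:total}. This proves Proposition \ref{prop:schedule}. \qed

\section{The Algorithm}\label{sec:alg}

All three algorithms run through the schedule of Section \ref{sec:red}. They differ in the data attached to a piece. Columns of $B$ that belong to none of the requested sections may be replaced by zero.

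\subsection{Sharing Givens rotations}

Let $\rho(C)$ be the set of row indices within distance $d$ of $C$. These rows contain all nonzero entries of the columns $C$, and they vanish on all columns at distance greater than $w$ from $C$. For a nonempty core, $|\rho(C)|=|C|+2d$.

\begin{proof}[Proof of Theorem \ref{thm:main}\,(a)]
With each piece $(C,F)$ we associate an ordering of $C$ and a product $Q$ of Givens rotations acting on the rows $\rho(C)$. We require that these rows of $QB$ are of three kinds:
\begin{itemize}
\item $|C|$ {\sl finished} rows which, suitably ordered, are upper triangular on the columns $C$;
\item at most $|F|$ {\sl active} rows, which vanish on $C$ and whose entries on $F$ are stored;
\item further rows, which vanish on $C\cup F$.
\end{itemize}
For trivial pieces there is nothing to do.

Consider a merge. The sets $\rho(C_1)$ and $\rho(C_2)$ are disjoint, so the rotations of the two inputs do not interfere. Think of both as applied. By \eqref{eq:merge}, the rows $\rho(C_i)$ vanish on $C_{3-i}$ and on $U\setminus F_i$. The {\sl new} rows $\rho(C)\setminus\rho(C_0)$ vanish on $C_0$. So all unfinished rows in $\rho(C)$ vanish on $C_0$. Among them, only the active and the new rows can be nonzero on $U$, and their entries there are known.

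Collect these entries in a matrix with columns $U$, those of $E$ first, and make it upper triangular by Givens rotations. Declare the first $|E|$ rows finished and the following ones, up to $|F|$ of them, active. Order $C$ as $C_1,C_2,E$. This gives the required form, provided that the matrix has at least $|E|$ rows.

If one input is nontrivial and the other trivial, there are $|E|$ new rows. If both are trivial, there are $|E|+2d\le3|U|$. Two nontrivial inputs occur only in Section \ref{ssec:blocks}. There $|F|=4d$ always exceeds the number $2d$ of unfinished rows, so all unfinished rows stay active, and the matrix has $|E|+2d$ rows. In every case the number of rows is at least $|E|$ and, as $|F_i|\le2|U|$, at most $7|U|$. The merge therefore costs $\O(|U|^3)$, and \eqref{eq:total} gives the total cost. With each merge we store its own rotations, the entries on $U$ of the rows it finishes, and links to its inputs.

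It remains to read off $R_k$. The {\sl ancestors} of a nontrivial piece are the piece itself and the ancestors of its nontrivial inputs. The sets $E$ of the corresponding merges partition its core. If $(C,F)$ is an ancestor of $(C',F')$, then
\begin{equation}\label{eq:anc}
\dist\big((C'\cup F')\setminus(C\cup F),\ C\big)>w.
\end{equation}
To see this by induction, let $(C,F)$ be an ancestor of the input $(C_1,F_1)$ of $(C',F')$. An index of $C'\cup F'$ either lies in $C_1\cup F_1$, where the induction hypothesis applies, or has distance greater than $w$ from $C_1\supset C$ by \eqref{eq:merge}.

Take $(C',F')=(J_k,\emptyset)$. A row finished in the merge that produces an ancestor $(C,F)$ vanishes on $C_0$ and, by \eqref{eq:anc}, on $J_k\setminus(C\cup F)$. Its nonzero entries in $J_k$ are therefore among the $|U|\le6d$ stored ones. Later rotations do not touch it. So a traversal of the at most $n$ ancestors yields $R_k$.
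\end{proof}

\subsection{Sharing Schur complements at one threshold}

{\bf Preliminaries.}
We write $\preceq$ for the semidefinite order, $T\succ0$ for positive definiteness, and $T-z$ for $T-zI$. If $T$ is Hermitian with index set $E\cup F$ and $T_{EE}\succ0$, its Schur complement $T/E:=T_{FF}-T_{FE}T_{EE}^{-1}T_{EF}$ satisfies
\[
y^*(T/E)y\ =\ \min_x\ \binom xy^{\!*}\,T\,\binom xy .
\]
Hence $T\succ0$ iff $T/E\succ0$, and eliminating two index sets in turn is the same as eliminating their union. Also, for $s\ge0$,
\begin{equation}\label{eq:mono}
T_{EE}\succ0,\quad T'\succeq T+s\qquad\Longrightarrow\qquad T'_{EE}\succ0,\quad T'/E\succeq T/E+s.
\end{equation}

A Hermitian matrix of order $r$ can be tested for positive definiteness, and inverted if it passes, in $\O(r^\omega)$ operations. One applies the procedure recursively to the leading half and to its Schur complement, and assembles the inverse by a bounded number of products (cf.~\cite{BH}).

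Let $H:=B^*B\succeq0$. It has bandwidth at most $w$, and the entries that we need are obtained from $\O((n+K)/d)$ products of $d\times d$ blocks. Let $\mu(C)$ be the smallest eigenvalue of $H_{CC}$, with $\mu(\emptyset):=\infty$. Then
\[
\mu(J_k)=\nu_k^2,
\]
and $\mu$ does not increase when $C$ grows. To a piece $(C,F)$ belongs the function
\begin{equation}\label{eq:S}
S(z)\ :=\ H_{FC}(H_{CC}-z)^{-1}H_{CF}\ =\ \sum_t\frac{M_t}{t-z},\qquad z<\mu(C).
\end{equation}
Here $t$ runs through the eigenvalues of $H_{CC}$, and $M_t\succeq0$. In particular, $S$ is nondecreasing. For trivial pieces, $S=0$.

Consider a merge, and let $S_1,S_2,S$ belong to its inputs and its output. For a matrix $X$ indexed by $F_i$, let $[X]$ be its restriction to $F_i\cap U$, extended by zero to $U$. By \eqref{eq:merge}, $H_{C_0C_0}$ is block diagonal, with smallest eigenvalue $\mu_0:=\min(\mu(C_1),\mu(C_2))$, and
\[
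T(z)\ :=\ H_{UU}-z-[S_1(z)]-[S_2(z)],\qquad z<\mu_0,
\]
is the Schur complement that results from eliminating $C_0$ in the restriction of $H-z$ to $C_0\cup U$. Consequently, for $z<\mu_0$,
\begin{equation}\label{eq:exact}
z<\mu(C)\iff T_{EE}(z)\succ0,\qquad\text{and in that case}\qquad S(z)=H_{FF}-z-T(z)/E.
\end{equation}

\medskip
{\bf Elimination with approximate data.}
Given Hermitian approximations $X_i$ of $S_i(z)$, {\sl elimination at $z$} is the following procedure. Form
\[
\tilde T\ :=\ H_{UU}-z-[X_1]-[X_2].
\]
If $\tilde T_{EE}\succ0$, the elimination {\sl succeeds} and returns $X:=H_{FF}-z-\tilde T/E$. Otherwise it {\sl fails}. The cost is $\O(|U|^\omega)$.

We measure errors as perturbations of the argument $z$. Let $z\ge0$ and $0\le\eta<1$. A Hermitian matrix $X$ is an {\sl $\eta$-accurate value at $z$} for the piece $(C,F)$ if
\begin{itemize}
\item $(1-\eta)z<\mu(C)$ and $X\succeq S((1-\eta)z)$, and
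\item $X\preceq S((1+\eta)z)$ in case that $(1+\eta)z<\mu(C)$.
\end{itemize}
This property persists when $\eta$ is increased. For $\eta=0$ it says that $z<\mu(C)$ and $X=S(z)$.

\begin{lemma}\label{lem:elim}
Let $X_1,X_2$ be $\eta$-accurate at $z$ for the inputs of a merge. If the elimination at $z$ fails, then $\mu(C)\le(1+\eta)z$. If it succeeds, then its result is $\eta$-accurate at $z$ for the output; in particular, $\mu(C)>(1-\eta)z$.
\end{lemma}
\begin{proof}
Put $s:=\eta z$. We have $z-s<\mu_0$, and $X_i\succeq S_i(z-s)$ gives $T(z-s)\succeq\tilde T+s$. If the elimination succeeds, then \eqref{eq:mono} and \eqref{eq:exact} show that $z-s<\mu(C)$ and
\[
S(z-s)\ =\ H_{FF}-z+s-T(z-s)/E\ \preceq\ H_{FF}-z-\tilde T/E\ =\ X.
\]
Now suppose that $z+s<\mu(C)$. Since $\mu(C)\le\mu_0$, we have $X_i\preceq S_i(z+s)$, so that $\tilde T\succeq T(z+s)+s$. Moreover $T_{EE}(z+s)\succ0$. By \eqref{eq:mono} the elimination succeeds, and
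\[
X\ \preceq\ H_{FF}-z-s-T(z+s)/E\ =\ S(z+s).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(b)]
Run through the schedule and eliminate at $z=\eps^2$, starting from the value $0$ for trivial pieces. Mark an output if one of its inputs is marked or if the elimination fails. By induction and Lemma \ref{lem:elim} with $\eta=0$, marked pieces have $\mu(C)\le z$, while unmarked pieces have $\mu(C)>z$ and carry the value $S(z)$. So $\nu_k\le\eps$ iff $(J_k,\emptyset)$ is marked. The cost is given by \eqref{eq:total} with $\gamma=\omega$.
\end{proof}

\subsection{Sharing Schur complements at all thresholds}

{\bf Preliminaries.}
Let $q$ be the smallest power of two with $q\ge8L+11$, and put
\[
h:=2^{-L},\qquad p:=2q,\qquad \eta_j:=2^{7j-q}\quad(0\le j\le L+1),\qquad \eta_*:=\eta_{L+1}\le h/16.
\]
Dividing an {\sl octave} $[2^e,2^{e+1}]$, $e\in\Z$, into $2^j$ closed intervals of equal length gives the {\sl cells} of {\sl level} $j$, where $0\le j\le L$. The endpoints of all cells form the {\sl grid} $\G\subset(0,\infty)$. The successor $g^+$ of $g$ in $\G$ satisfies $g^+\le(1+h)g$.

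A cell $[a,a+\ell]$ is {\sl admissible} for $g\in\G$ if $a+2\ell\le g$. It is then admissible for every larger $g$, and so are its subcells. Let $\mathcal D(g)$ consist of those maximal admissible cells that are not contained in $(0,g/2]$. Then
\begin{equation}\label{eq:count}
|\mathcal D(g)|\ \le\ 4L+2.
\end{equation}
Indeed, these cells lie in the at most two octaves with $g/4<2^e<g$. If one of them has level $j\ge1$, its parent is not admissible, so that $g-4\ell<a\le g-2\ell$. This leaves at most two cells per octave and level. The set $\mathcal D(g)$ is found in $\O(L)$ operations, by repeatedly bisecting the non-admissible cells with $a<g$ in these octaves.

On each cell we use discrete de la Vall\'ee Poussin means. Unlike interpolation in the strict sense, they amplify errors by a factor that does not depend on the degree. We recall the classical construction.

\begin{lemma}\label{lem:VP}
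For every cell $\Delta$ there are {\sl nodes} $z_1,\dots,z_p\in\Delta$ and real functions $v_1,\dots,v_p$ on $\Delta$ such that
\[
\sum_i|v_i(z)|\le3\qquad\text{and}\qquad\sum_iv_i(z)P(z_i)=P(z)
\]
for all $z\in\Delta$ and all polynomials $P$ of degree at most $q$. For given $y_i\in\C$, the function $\sum_iv_iy_i$ can be evaluated at $p$ points of $\Delta$ in $\O(p\log^2p)$ operations.
\end{lemma}
\begin{proof}
Map $\Delta$ affinely to $[-1,1]$, and put $\theta_i:=(2i-1)\pi/(2p)$ and $z_i:=\cos\theta_i$. Let
\[
\Phi_r(\theta):=\sum_{|s|<r}(1-|s|/r)\,{\rm e}^{{\rm i}s\theta}\ge0
\]
be the Fej\'er kernel, and let $V:=2\Phi_{2q}-\Phi_q$. Then $V$ has degree less than $2q$, and its Fourier coefficients $\hat V_s$ equal $1$ for $|s|\le q$. Define
\[
v_i(\cos\theta)\ :=\ \frac{V(\theta-\theta_i)+V(\theta+\theta_i)}{2p}.
\]
The $2p$ points $\pm\theta_i$ are equidistant on the circle. Averaging over them gives the mean value of every trigonometric polynomial of degree less than $2p=4q$. Applied to $\varphi\mapsto V(\theta-\varphi)P(\cos\varphi)$, this proves the identity. Applied to the majorant $2\Phi_{2q}+\Phi_q$ of $|V|$, it proves the inequality. Finally,
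\[
\sum_iv_i(\cos\theta)y_i\ =\ \sum_{|s|<p}\hat V_s\Big(\frac1p\sum_iy_i\cos s\theta_i\Big)\zeta^s,\qquad \zeta={\rm e}^{{\rm i}\theta}.
\]
The coefficients come from a fast Fourier transform, and $\zeta=z+{\rm i}\sqrt{1-z^2}$ for $z=\cos\theta$, $0\le\theta\le\pi$. A complex polynomial of degree $\O(p)$ can be evaluated at $p$ points in $\O(p\log^2p)$ operations \cite[Section 10.1]{GG}. As $p$ is a power of two, the nodes and the required roots of unity are obtained by square roots.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $(C,F)$ be a piece and let $g\in\G$ satisfy $(1-\eta_*)g<\mu(C)$.
\begin{enumerate}
\item[\rm(i)] At every $z\in(0,g/2]$, the Taylor polynomial of degree $p$ of $S$ about $0$ gives an $\eta_0$-accurate value.
\item[\rm(ii)] Let $\Delta$ be a cell of level $j$ that is admissible for $g$. Then $(1+\eta_*)z<\mu(C)$ for all $z\in\Delta$. If $X_1,\dots,X_p$ are $\eta_j$-accurate at the nodes of $\Delta$, then $\sum_iv_i(z)X_i$ is $\eta_{j+1}$-accurate at every $z\in\Delta$.
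\end{enumerate}
\end{lemma}
\begin{proof}
Let $t\ge\mu(C)$ and $\phi(z):=1/(t-z)$. We prove scalar inequalities for $\phi$ and sum them with the weights $M_t\succeq0$ of \eqref{eq:S}.

(i) We have $x:=z/t\le8/15$, and hence $x^p\le2^{-q}=\eta_0$. The Taylor polynomial of $\phi$ has the value $\phi(z)(1-x^{p+1})$, and
\[
\phi((1-\eta_0)z)\ =\ \phi(z)\Big(1-\frac{\eta_0z}{t-(1-\eta_0)z}\Big)\ \le\ \phi(z)(1-\eta_0x)\ \le\ \phi(z)(1-x^{p+1})\ \le\ \phi(z).
\]

(ii) Let $\Delta=[a,a+\ell]$. Every $z\in\Delta$ satisfies $\ell\le z\le2\ell/h$, and $a+2\ell\le3\ell/h$. Therefore $\eta_*z\le\ell/8$ and
\[
\mu(C)\ >\ (1-\eta_*)(a+2\ell)\ \ge\ a+2\ell-\ell/4.
\]
This proves the first assertion. It also shows that $u=u_t:=t-a-\ell\ge3\ell/4$. For $z\in\Delta$ and $0\le\eta\le\eta_*$ we thus have $u\le t-z\le7u/3$ and $\eta z\le u/3$, so that
\begin{equation}\label{eq:shift}
\frac{\eta z}{7u^2}\ \le\ \big|\phi((1\pm\eta)z)-\phi(z)\big|\ =\ \frac{\eta z}{(t-z)(t-z\mp\eta z)}\ \le\ \frac{3\eta z}{2u^2}.
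\end{equation}
Let $P$ be the Taylor polynomial of degree $q$ of $\phi$ about the midpoint $c$ of $\Delta$. Then $\phi(z)-P(z)=\phi(z)y^{q+1}$ with $y=(z-c)/(t-c)$, and $|y|\le\min(1/2,\ell/(2u))$ on $\Delta$. Hence $|\phi-P|\le\eta_0\ell/(2u^2)$ on $\Delta$. Lemma \ref{lem:VP} and $\ell\le z$ give
\begin{equation}\label{eq:trunc}
\Big|\sum_iv_i(z)\phi(z_i)-\phi(z)\Big|\ \le\ \frac{2\eta_0z}{u^2}.
\end{equation}

Put $\Omega:=\sum_tM_t/u_t^2\succeq0$. The accuracy of $X_i$, the upper bound in \eqref{eq:shift} and $z_i\le2z$ yield $\pm(X_i-S(z_i))\preceq3\eta_jz\,\Omega$. Together with \eqref{eq:trunc} and $\sum_i|v_i|\le3$ this shows
\[
\pm\Big(\sum_iv_i(z)X_i-S(z)\Big)\ \preceq\ (9\eta_j+2\eta_0)z\,\Omega\ \preceq\ \frac{\eta_{j+1}z}{7}\,\Omega,
\]
because $\eta_{j+1}=128\eta_j$. By the lower bound in \eqref{eq:shift}, the last matrix is dominated both by $S((1+\eta_{j+1})z)-S(z)$ and by $S(z)-S((1-\eta_{j+1})z)$.
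\end{proof}

{\bf Tables.}
A {\sl table} for a nontrivial piece $(C,F)$ with $\mu(C)>0$ consists of
\begin{enumerate}
\item[(T1)] a {\sl threshold} $g\in\G$ with $(1-\eta_*)g<\mu(C)\le(1+\eta_*)g^+$;
\item[(T2)] the exact Taylor polynomial of degree $p$ of $S$ about $0$;
\item[(T3)] an $\eta_*$-accurate value at $g$;
\item[(T4)] for each $\Delta\in\mathcal D(g)$, $\eta_j$-accurate values at its nodes, where $j$ is the level of $\Delta$.
\end{enumerate}
If $\mu(C)=0$, the table consists only of the threshold $g=0$. A trivial piece has threshold $\infty$ and the exact value $0$ everywhere.

The accuracy in (T4) depends on the level of the cell alone, and not on the history of the piece. The separate value (T3) allows the output of a merge to keep the threshold of an input, so that no error accumulates in (T1) either.

\begin{lemma}\label{lem:lookup}
From a table with threshold $g\in\G$ one can obtain
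\begin{enumerate}
\item[\rm(i)] $\eta_j$-accurate values at all nodes of any given cell of level $j$ that is admissible for $g$;
\item[\rm(ii)] an $\eta_*$-accurate value at any given $z\in\G$ with $z\le g$.
\end{enumerate}
Each such look-up costs $\O((|F|^2+1)L\log^2L)$.
\end{lemma}
\begin{proof}
(i) The given cell $\Delta$ lies in a maximal admissible cell $\Delta'$, of level $j'\le j$. If $\Delta'\subset(0,g/2]$, use (T2) and Lemma \ref{lem:approx}\,(i). Otherwise $\Delta'\in\mathcal D(g)$. If $j'=j$, then $\Delta=\Delta'$, and we copy the values from (T4). If $j'<j$, Lemma \ref{lem:approx}\,(ii) gives values of accuracy $\eta_{j'+1}\le\eta_j$.

(ii) For $z=g$ use (T3). If $z<g$, the cell $[z-\ell,z]$ of level $L$ is admissible, since $z+\ell\le z^+\le g$. So $z$ lies in a maximal admissible cell, and one of the two parts of Lemma \ref{lem:approx} gives a value of accuracy $\eta_{L+1}$.

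In each case, every matrix entry needs at most one evaluation at $\le p$ points, either of a polynomial of degree $p$ or as in Lemma \ref{lem:VP}.
\end{proof}

We now compute a table for the output of a merge from tables for its inputs. Let $g_0$ be the smaller of their two thresholds.

\medskip
{\bf Step 1: The Taylor polynomial.}
If $g_0=0$, then $\mu(C)=0$ and we return $g=0$. Otherwise $\mu_0>0$, and we know $T(z)$ modulo $z^{p+1}$ exactly. If $T_{EE}(0)$ is not positive definite, then $\mu(C)=0$ by \eqref{eq:exact}, and again we return $g=0$. In the remaining case $\mu(C)>0$. We invert the power series $T_{EE}(z)$ modulo $z^{p+1}$ and obtain (T2) from \eqref{eq:exact}. This takes one matrix inversion and $\O(p^2)$ matrix products.

\medskip
{\bf Step 2: The order of magnitude of $\mu(C)$.}
Let $D:=-\frac{\rm d}{{\rm d}z}T_{EE}(0)\succeq I$. The matrix $Y:=T_{EE}(0)^{-1}D$ has positive eigenvalues. Let $\kappa$ be the largest, so that $T_{EE}(0)-zD\succ0$ iff $z<1/\kappa$. The difference $1/(t-z)-1/t$ is at least $z/t^2$ for $0\le z<t$, and at most $2z/t^2$ for $0\le z\le t/2$. By \eqref{eq:S},
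\[
T_{EE}(z)\preceq T_{EE}(0)-zD\quad(0\le z<\mu_0),\qquad
T_{EE}(z)\succeq T_{EE}(0)-2zD\quad(0\le z<\mu_0/2).
\]
Together with \eqref{eq:exact} and $\mu(C)\le\mu_0$, this gives
\begin{equation}\label{eq:kappa}
\tfrac12\min(\mu_0,1/\kappa)\ \le\ \mu(C)\ \le\ \min(\mu_0,1/\kappa).
\end{equation}

Let $r$ be the power of two with $|E|\le r<2|E|$, and let $\tau:=(\tr Y^r)^{1/r}$. Then $\kappa\le\tau\le|E|^{1/r}\kappa\le2\kappa$. By a theorem of Neiger and Pernet \cite[Theorem 1.1]{NP}, valid for $\omega>2$, the characteristic polynomial of an $s\times s$ matrix over a field can be computed deterministically in $\O(s^\omega)$ field operations. From the characteristic polynomial of $Y$, Newton's identities give $\tr Y^r$ in $\O(|E|^2)$ operations, and repeated square roots give $\tau$.

Put $b:=\min(g_0,1/\tau)$. Either $g_0=\mu_0=\infty$, or (T1) for the inputs gives
\begin{equation}\label{eq:g0}
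\tfrac{15}{16}\,g_0\ \le\ \mu_0\ \le\ (1+\eta_*)g_0^+\ \le\ 2g_0.
\end{equation}
In both cases \eqref{eq:kappa} implies
\begin{equation}\label{eq:b}
\tfrac{15}{32}\,b\ \le\ \mu(C)\ \le\ 2b.
\end{equation}

\medskip
{\bf Step 3: The threshold.}
Call $z\in\G$ {\sl good} if $z\le g_0$ and the elimination at $z$ succeeds with the values provided by Lemma \ref{lem:lookup}\,(ii). Let $\beta:=2^{\lfloor\log_2b\rfloor}$. We have $\beta/4\le g_0$ and, by \eqref{eq:b},
\[
(1+\eta_*)\beta/4\ <\ \mu(C)\ <\ (1-\eta_*)8\beta.
\]
So Lemma \ref{lem:elim} shows that $\beta/4$ is good and $8\beta$ is not. Testing the four powers of two in between, we find an octave whose left endpoint is good and whose right endpoint is not. Then $L$ bisections, each preserving this property, lead to a good $g$ such that $g^+$ is not good. Goodness need not be monotone in $z$ for this.

By Lemma \ref{lem:elim}, the elimination at $g$ provides (T3) and the lower bound in (T1). If $g^+\le g_0$, the elimination at $g^+$ fails, and the same lemma gives the upper bound in (T1). Otherwise $g=g_0$, and the upper bound follows from $\mu(C)\le\mu_0$ and \eqref{eq:g0}.

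\medskip
{\bf Step 4: The cells.}
Let $\Delta\in\mathcal D(g)$ have level $j$. Since $g\le g_0$, it is admissible for the thresholds of the nontrivial inputs. Lemma \ref{lem:lookup}\,(i) therefore provides $\eta_j$-accurate input values at its nodes. Eliminate at each node $z$. By (T1) for the output and Lemma \ref{lem:approx}\,(ii), we have $(1+\eta_j)z<\mu(C)$. So by Lemma \ref{lem:elim} the elimination succeeds, and its result is $\eta_j$-accurate. This is (T4).

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
{\bf Algorithm 1: Lower norms of all sections}\\[1mm]
{\bf Input:} $B$, $d$, $n$, $K$, $L$.\qquad {\bf Output:} $s_0,\dots,s_{K-1}$.
\begin{enumerate}
\item Form the schedule of Section \ref{sec:red} and the required entries of $H=B^*B$.
\item For each merge in turn, compute a table for its output by Steps 1--4.
\item For each $k$, return $s_k:=\sqrt g$, where $g$ is the threshold of $(J_k,\emptyset)$.
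\end{enumerate}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem \ref{thm:main}\,(c)]
By induction along the schedule, Steps 1--4 produce a table for every output. If $\nu_k=0$, then $s_k=0$. Otherwise (T1) gives
\[
(1-h/16)\,s_k^2\ <\ \nu_k^2\ \le\ (1+h)^2s_k^2,
\]
and hence $(1-h)\nu_k\le s_k\le(1+h)\nu_k$.

In one merge, Step 1 costs $\O(L^2|U|^\omega)$ and Step 2 costs $\O(|U|^\omega)$. Step 3 uses $\O(L)$ look-ups and $\O(L)$ eliminations. By \eqref{eq:count}, Step 4 uses $\O(L)$ look-ups and $\O(L^2)$ eliminations. Since $|F_i|\le2|U|$, the merge costs
\[
\O\big(L^2|U|^\omega+L^2\log^2L\ |U|^2\big).
\]
It remains to apply \eqref{eq:total} with $\gamma=\omega$ and $\gamma=2$.
\end{proof}

{\bf Limits to further improvement.}
Every deterministic algorithm for (b) or (c) must read of the order of $(n+K)d$ entries in the worst case. To see this, take $B=I$ and $\eps=1/2$, and let $1\le i,j\le n+K-1$ with $|i-j|<d$. Then $i$ and $j$ lie in a common $J_k$ with $0\le k<K$. Changing $b_{ij}$ to $0$ if $i=j$, or to $2$ if $i\ne j$, lowers $\nu_k$ from $1$ to at most $1/\sqrt5$; in the second case test with $e_j-2e_i$. So $b_{ij}$ has to be read. In particular, for fixed $d$ and $L$, the bounds in (b) and (c) are optimal up to a constant factor.

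As for the exponent of $d$, take $n=d$ and let $B$ be block diagonal with arbitrary $d\times d$ blocks. A cost of $o(d^{\omega-1})$ per section in (b) would then compare the smallest singular values of dense $d\times d$ matrices with a threshold in $o(d^\omega)$ operations per matrix.

\section{Applications}\label{sec:app}

We return to the functions \eqref{eq:fc}, for operators whose diagonals are eventually constant in both directions.

\begin{corollary}\label{cor:app}
Let $A=(a_{ij})$ have bandwidth at most $d$, and suppose that $a_{i+1,j+1}=a_{ij}$ whenever $j\notin\{0,\dots,r\}$, where $r\ge0$. Let $n=Nd$ and $\lambda\in\C$. In the cost model of Theorem \ref{thm:main}, and for all offsets $c=0,\dots,d-1$ together, one can
\begin{enumerate}
\item[\rm(i)] decide whether $f_A^c(\lambda)\le\eps$, for a given $\eps\ge0$, in $\O((n+r)d^{\omega-1})$ operations;
\item[\rm(ii)] compute $f_A^c(\lambda)$ with relative error at most $2^{-L}$, for a given $L\ge2$, in $\O((n+r)(d^{\omega-1}+d\log^2L)L^2)$ operations.
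\end{enumerate}
\end{corollary}
\begin{proof}
Both $B=A-\lambda I$ and $B=(A-\lambda I)^*$ satisfy $b_{i+1,j+1}=b_{ij}$ for $j\notin\{-d,\dots,r+d\}$. So their sections do not depend on $k$ for $k\le-n-d$, nor for $k\ge r+d$. For every $c$, the infimum in \eqref{eq:fc} is therefore attained at a position with $-n-2d\le k\le r+2d$. Apply Theorem \ref{thm:main} to these $K=n+r+4d+1$ positions. Taking minima preserves a bound on the relative error.
\end{proof}

If $A'$ is band-dominated and $\|A'-A\|\le\eta$, then \eqref{eq:CCL} turns these values into the enclosure
\begin{equation}\label{eq:encl}
\max_cf_A^c(\lambda)-\delta_N-\eta\ \le\ f_{A'}(\lambda)\ \le\ \min_cf_A^c(\lambda)+\eta.
\end{equation}
The minimum and the maximum in \eqref{eq:encl} are the functions called $F_l$ and $F_u$ in \cite{LS}.\footnote{If one only wants some enclosure with the a priori error $\delta_N$, one can also use sections of length $2n$ at the positions $k\in n\Z$ and factorize them separately. That gives neither the individual $\nu_k$ nor the functions $f_A^c$, and its lower bound on $f_{A'}$ is never better than the one in \eqref{eq:encl}.}

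\subsection{Laurent operators with local impurities}
Let $A'=(a_{i-j})+V$, where $\sum_j|a_j|<\infty$ and $V$ is a matrix of bandwidth at most $d$ supported in the columns $1,\dots,r$. Deleting the diagonals with $|i-j|>d$ gives an operator $A$ as in Corollary \ref{cor:app}, and \eqref{eq:encl} holds with $\eta=\sum_{|j|>d}|a_j|$. Suppose that $r=\O(n)$. For one $\lambda$, the count \eqref{eq:LS} for the factorizations alone is then $\O(N^2d^3)$. Corollary \ref{cor:app} decides whether $\lambda$ lies in a given closed sublevel set of $F_l$ or $F_u$ in $\O(Nd^\omega)$ operations. It evaluates both functions to any fixed relative accuracy at the same order of cost. In terms of the localization error, for fixed $A$, the cost per point falls from the order $\delta_N^{-2}$ to the order $\delta_N^{-1}$.

\subsection{Singular integral operators}
After a Fourier transform and a shift of the index, a Cauchy singular integral operator on the unit circle has the matrix entries $a_{i-j}$ for $j\ge1$ and $\tilde a_{i-j}$ for $j\le0$; see \cite[Section 4.2]{LS}. Assume that both sequences are absolutely summable. Truncation to bandwidth $d$ gives an operator as in Corollary \ref{cor:app} with $r=0$, and \eqref{eq:encl} holds with $\eta=\sum_{|j|>d}\max(|a_j|,|\tilde a_j|)$. For a contour plot one wants many levels $\eps$ at once. Corollary \ref{cor:app}\,(ii) gives $\log F_l(\lambda)$ and $\log F_u(\lambda)$, where these are finite, with absolute error $\O(2^{-L})$. The cost is $\O(N(d^\omega+d^2\log^2L)L^2)$ per grid point, however small the values of $F_l$ and $F_u$ are.

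\end{document}
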